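\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On the Optimal Size of Decision Graphs for Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decisions of a classifier can be explained in closed form once it is compiled into a decision graph with the \emph{weak test-once property}, or into \(\vee\)-decomposable class formulas. We determine the worst-case size of such compilations for tree ensembles with numeric features. Consider two-class ensembles with \(d\) features, at most \(dq\) leaves and at most \(h\ge4\) inequalities per leaf. Up to factors \((h\log q)^{O(d)}q^{O(1)}\), the size is \(q^{d/2}\) for random forests, \(q^{3d/4}\) for boosted trees with unrestricted leaf scores, and \(q^{d/2}\min(B,q^{d/4})\) when scores are integers between \(0\) and \(B\). The upper bounds are attained by graphs that test each feature at most twice on a path. The lower bounds hold for all \(\vee\)-decomposable NNFs. Graphs that test each feature only once need size \(q^d\), up to the same factors, even for forests. For fixed numbers \(d\) of features and \(K\) of classes, we also determine the optimal size of weak test-once graphs with threshold tests. With unrestricted scores, it is \(q^{\gamma_K d}\) up to a factor \(q^{1/2+o(1)}\), where \(\gamma_K=1-1/(1+\sqrt{K-1})^2\).
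\end{abstract}

\section{Introduction}

One approach to explaining decisions is to compile a classifier into a tractable circuit and then reason about the circuit. The \emph{complete reason} for a decision~\citep{DH20} can be read off in linear time when the class is represented by a \(\vee\)-decomposable NNF~\citep{DM21}, and it determines all sufficient and necessary reasons for that decision. \citet{DJ22} extended this approach to multi-class decision graphs with numeric features. A numeric feature is usually compared with several thresholds on one path, so they introduced the \emph{weak test-once property}: a feature may be tested again if the new test refines the previous one. They gave closed-form complete reasons for all graphs with this property.

The cost of the approach then lies in obtaining the graph. This matters most for random forests~\citep{Breiman01} and boosted trees~\citep{Friedman01}, which are standard classifiers for numeric data. Such ensembles have been converted into single trees~\citep{VS20}, decision diagrams~\citep{GS23} and tractable circuits~\citep{CSGD20}. Recently, \citet{JD26} compiled random forests into decision graphs in order to compute complete reasons. It is known that converting an ensemble into a tree can cause an exponential blowup~\citep{dCM23}. This leaves open how small the compilation of an ensemble can be made, and whether a richer circuit language would do better than decision graphs. We answer both questions in the worst case.

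If an ensemble has \(q\) thresholds on each of \(d\) features, the obvious compilation has size about \(q^d\). To see how repeated tests can help, take a fixed number \(d\) of features with \(n\) states each, and a forest which accepts an instance when all features have different values. A graph that tests each feature once must remember the values it has seen, which takes on the order of \(n^{d-1}\) nodes. Suppose we instead cut the states into \(\sqrt n\) blocks, ask for the block of every feature, and only then ask for exact values. A value that was already read now matters only if it lies in the block of a feature that is still unread. This leaves at most \(d\sqrt n\) relevant values. Every feature, read or unread, therefore costs about \(\sqrt n\).

We show that this two-pass scheme works for every ensemble. With unrestricted leaf scores the graph must also remember a running total, and the exponent rises from \(d/2\) to \(3d/4\). Our main result is that both exponents are optimal among all \(\vee\)-decomposable NNFs, up to an additive constant, as is the whole trade-off between size and score precision. The weak test-once property, introduced to accommodate numeric features, is thus enough to attain the worst-case exponent of any decomposable representation. For graphs with threshold tests and \(K\) classes we obtain the optimal exponents \(\gamma_K d\), where \(\gamma_2=3/4\), \(\gamma_3=2\sqrt2-2\), \(\gamma_4=\sqrt3/2\) and \(\gamma_5=8/9\). Table~\ref{tab:results} gives the precise bounds.

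\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
ensemble & representation & upper bound & lower bound\\
\midrule
random forest & test-once graph & \(q^{d}\) & \(q^{d-1}\)\\
random forest & graph or NNF & \(q^{d/2+3/2}\) & \(q^{d/2-1}\)\\
scores in \(\{0,\ldots,B\}\) & graph or NNF & \(q^{d/2+3/2}\min(B,q^{d/4})\) & \(q^{d/2-1}\min(B,q^{d/4})\)\\
any scores & graph or NNF & \(q^{3d/4+1/2}\) & \(q^{3d/4-1}\)\\
any scores, \(K\) classes & interval graph & \(q^{\gamma_Kd+1/2}\) & \(q^{\gamma_Kd-o(1)}\)\\
\bottomrule
\end{tabular}
\caption{Worst-case sizes for \(d\) features, \(dq\) leaves and \(h\ge4\) inequalities per leaf. Graphs are weak test-once and NNFs are \(\vee\)-decomposable. The first four rows have two classes and hold for all \(d\ge2\) and large \(q\). The last row has \(d\) and \(K\) fixed. We omit a factor \((2h)^{O(d)}\) from upper bounds and a divisor \((\log q)^{O(d)}\) from lower bounds.}
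\label{tab:results}
\end{table}

The exponent \(d/2\) has precedents. It appears in algorithms for Klee's measure problem~\citep{OY91,Chan13}. \citet{ANRR16} attain it for geometric resolution by splitting attributes into coarse and fine parts, and they show that ordered geometric resolution needs exponent \(d-1\). Our two passes follow their idea, and our treatment of running totals is the meet-in-the-middle argument~\citep{HS74} used for compiling naive Bayes classifiers~\citep{CD03}. Lower bounds for decomposable circuits are known separately for clique queries on random graphs~\citep{BV23} and for linear constraints~\citep{dC20}. To our knowledge, the exponent \(3d/4\), the trade-off with precision and the exponents \(\gamma_K d\) are new, as is the uniformity of the two-class lower bounds in \(d\).

We first fix the representations and describe the compilation algorithm. We then give the lower bounds for two classes and for more classes. Complete proofs are given in the appendix.

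\section{Ensembles, Decision Graphs and Class Formulas}

We have numeric features \(X_1,\ldots,X_d\), with \(d\ge2\), and classes \(0,\ldots,K-1\). The number \(K\ge2\) is a constant, and only bounds that concern \(K\) classes hide a dependence on it. Logarithms are in base two.

An \emph{ensemble} is a collection of decision trees with tests of the form \(X_i\le t\). Each leaf carries a rational \emph{score} for every class. An instance collects the scores of the leaves it reaches and is assigned the class with the largest total, with ties going to the smaller class. An ensemble has \emph{weight} \(B\) if all scores are integers between \(0\) and \(B\). In a \emph{random forest}, each leaf gives \(1\) to one class and \(0\) to the others.

The instances that reach a leaf form a box. We call the inequalities of a shortest description of this box the \emph{sides} of the leaf. Their number is at most the depth of the leaf, and at most \(2d\).

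\begin{definition}
For \(q,h\ge1\), a \((d,q,h)\)-ensemble is an ensemble over \(d\) features with at most \(dq\) leaves in total, each having at most \(h\) sides.
\end{definition}

The thresholds on a feature cut its range into intervals, which are its \emph{states}. There are fewer than \(dq\) thresholds, so there are at most \((1+q)^d\) discrete instances.

A \emph{decision graph} is a rooted DAG whose leaves are labeled with classes. Each internal node tests a feature, and its outgoing edges are labeled with disjoint sets of states of that feature. The size of the graph is its number of edges. Following \citet{DJ22}, the graph is \emph{weak test-once} if the following holds on every path: the first test of a feature partitions all its states, and each later test partitions the label of the edge taken at the previous test of that feature. The graph is \emph{test-once} if, in addition, no path tests a feature twice. An \emph{interval graph} is a weak test-once graph whose labels are intervals of states. Its tests can be replaced by binary threshold tests while at most doubling its size.

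An \emph{NNF} is a circuit built from constants and literals using conjunctions and disjunctions. Its size is its number of nodes and edges. We allow a literal to be any condition \(X_i\in S\), where \(S\) is a set of states; this only strengthens our lower bounds. An NNF is \emph{\(\vee\)-decomposable} if the disjuncts of each disjunction mention disjoint sets of features, and \emph{\(\wedge\)-decomposable} if the same holds for conjunctions. Negation exchanges these two properties and preserves size. A \emph{class formula} has the instances of one class as its models.

\begin{proposition}\label{prop:nnf}
If a classifier has a weak test-once graph of size \(E\ge1\), then each class has a \(\vee\)-decomposable class formula of size \(O(dE)\).
\end{proposition}

Hence, it suffices to prove upper bounds for graphs and lower bounds for NNFs.

\section{Compiling an Ensemble in Two Passes}
\label{sec:upper}

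The algorithm has two parameters, an integer \(0\le b\le d\) and a number \(1\le\rho\le q\). For each feature, we sort the thresholds of all leaf sides on that feature, with repetitions, and cut its range at every \(\lceil\rho\rceil\)-th one. We call the resulting intervals \emph{blocks}. Fewer than \(\rho\) sides have their threshold strictly inside a given block.

Suppose we know the states of \(X_1,\ldots,X_j\) and the blocks of the remaining features. The product \(C\) of these blocks is the current \emph{cell}. A leaf is \emph{live} for \(C\) if one of its sides on a remaining feature has its threshold strictly inside the corresponding block. Let \(U\) be the set of live leaves whose sides on \(X_1,\ldots,X_j\) are satisfied. Every leaf outside \(U\) is reached either by all points of the cell or by none. The vector of total scores at \(z\in C\) is therefore
\begin{equation}\label{eq:offset}
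s^U(z)+o,
\end{equation}
where \(s^U(z)\) is contributed by the leaves in \(U\) and the \emph{offset} \(o\) does not depend on \(z\).

\begin{definition}
The \emph{key} of this partial instance consists of \(C\), \(U\) and, for each pair of classes \(k<l\), the position of \(o_k-o_l\) in the sorted list of the numbers \(s^U_l(z)-s^U_k(z)\), \(z\in C\). The position records equalities as well.
\end{definition}

Partial instances with the same key classify every point of their cell in the same way, so they can share a node. This gives Algorithm~\ref{alg:compile}.

\begin{algorithm}[t]
\caption{Two-Pass Compilation}\label{alg:compile}
\begin{algorithmic}[1]
\Require an ensemble and parameters \(b\), \(\rho\)
\Ensure an equivalent interval graph
\State cut the states of each feature into blocks
\State build a tree that tests the blocks of \(X_{b+1},\ldots,X_d\) and then the states of \(X_1,\ldots,X_b\)\label{ln:tree}
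\State call the leaves of this tree level \(b\)
\For{\(j=b,\ldots,d-1\)}
  \State merge the nodes of level \(j\) that have the same key
  \State give each node one child, at level \(j+1\), for each state in its block of \(X_{j+1}\)
\EndFor
\State label the nodes of level \(d\) with their classes and bypass nodes with a single edge
\end{algorithmic}
\end{algorithm}

Throughout the paper, let
\[
\kappa=K-1,\qquad \lambda=\frac1{1+\sqrt\kappa},\qquad \gamma_K=1-\lambda^2 .
\]

\begin{proposition}\label{prop:upper}
Every \((d,q,h)\)-ensemble with \(K\) classes has an interval graph that tests each feature at most twice on a path and has size
\begin{enumerate}
\item[(a)] \((2h)^{O(d)}\,q^{\gamma_Kd+1/2}\) for arbitrary scores;
\item[(b)] \((2h)^{O(d)}\,q^{(d+1)/2}(2dqB+1)^{K-1}\) if the ensemble has weight \(B\).
\end{enumerate}
The graph can be constructed in time equal to the stated bound times a polynomial in the input length.
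\end{proposition}

Part (a) uses \(\rho=q^\lambda\) and \(b=d-\lfloor\lambda d\rfloor\). Part (b) uses \(\rho=\sqrt q\) and \(b=0\), and it stores the offset differences themselves in the key.

A class is chosen exactly when it beats each of its rivals. We can thus compile \(K-1\) two-class ensembles and conjoin the results, which preserves \(\vee\)-decomposability. Class formulas of this kind are also the compilation target of \citet{ZD26} for Bayesian network classifiers.

\begin{corollary}\label{cor:formulas}
Every class of a \((d,q,h)\)-ensemble with \(K\) classes has a \(\vee\)-decomposable class formula of size \((2h)^{O(d)}q^{3d/4+1/2}\). For weight \(B\ge1\), it has one of size \((2h)^{O(d)}q^{d/2+3/2}\min(B,q^{d/4})\).
\end{corollary}

\subsection{Explaining One Decision}

Call a set of features \emph{sufficient} for an instance if every instance that agrees with it on these features has the same class. The sufficient reasons correspond to the minimal sufficient sets. The necessary reasons correspond to the minimal sets whose complements are not sufficient~\citep{DJ22}.

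To find these reasons, we need not remember offsets. We can place them on the edges and solve shortest-path problems. The next result is the analogue for explanations of the weighted depth bound of \citet{Chan13}.

\begin{proposition}\label{prop:explain}
All necessary and sufficient reasons for a decision of a \((d,q,h)\)-ensemble can be listed in time \((2h)^{O(d)}q^{(d+1)/2}\) times a polynomial in the input length, for arbitrary scores.
\end{proposition}

\section{The Limits of Decomposable Compilation}
\label{sec:lower}

We next show that Corollary~\ref{cor:formulas} is optimal up to the factors described in Table~\ref{tab:results}. The hard ensembles have only two features per tree.

\begin{proposition}\label{prop:lower}
There are absolute constants \(c,q_0\) such that the following holds for all \(d\ge2\), \(q\ge q_0\) and integers \(B\ge1\). Some two-class \((d,q,4)\)-ensemble of weight \(B\) requires size at least
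\[
\frac{q^{d/2-1}\,\min(B,q^{d/4})}{(\log q)^{cd}}
\]
for every \(\vee\)-decomposable class formula of class \(0\), and for every weak test-once graph. The ensemble has \(O(d\log^3q)\) trees, each testing at most two features. It is a random forest when \(B=1\).
\end{proposition}

The hard ensemble combines two conditions on features with \(n\) states. The first forbids a random collection of \emph{tiles} for certain pairs of features. All tiles have the same area \(\sigma\), but they come in all dyadic shapes. The second condition is a threshold on a sum of one term per feature. Class \(1\) consists of the instances that avoid the forbidden tiles and meet the threshold. We count the \emph{tight} instances, which meet it with equality.

A node of a \(\wedge\)-decomposable NNF for class \(1\) gives a product \(P\times Q\) of models, where \(P\) concerns \(a\) of the features and \(Q\) concerns the other \(d-a\). This is the rectangle method of \citet{BCMS16}. The tiles impose a trade-off between the two factors. For every width \(w\), either \(P\) is covered by few cubes of side \(w\), or \(Q\) is covered by few cubes of side \(\sigma/w\). Choosing \(w\) near \(\sigma^{(d-a)/d}\) gives both kinds of cubes a volume of about
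\[
\sigma^{a(d-a)/d}\le\sigma^{d/4}.
\]
A sum with about \(\sigma^{d/4}\) values can be made injective on all such cubes. One of the two factors then contributes few tight points. By following this property down the NNF, we charge every tight instance to a node or edge that accounts for few of them. There are about \(n^d/\sigma^{d/4}\) tight instances, while the ensemble has about \(n^2/\sigma\) leaves per feature. The choice \(\sigma=1\) gives the exponent \(d/2\), and \(\sigma=n\) gives \(3d/4\).

Proposition~\ref{prop:lower} concerns representations of a whole class. It does not bound individual complete reasons, which mention only \(d\) states. In fact, together with Proposition~\ref{prop:explain}, it separates the two tasks. For fixed \(d>6\) and unrestricted scores, listing all reasons for a decision has a smaller exponent in \(q\) than writing down a \(\vee\)-decomposable class formula, apart from the polynomial cost per step; this separates the running times once \(d\) exceeds an absolute constant.

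\subsection{Boolean Encodings}

Compilers often replace a numeric feature by Boolean variables, either indicators \(X_i=x\) or thresholds \(X_i\le x\), and exclude the assignments that encode no state. This does not avoid the bound.

\begin{corollary}\label{cor:boolean}
Under either encoding, consider a Boolean \(\wedge\)-decomposable NNF whose models are exactly the encodings of the instances in class \(1\) of the ensemble in Proposition~\ref{prop:lower}. Its size is at least \(q^{d/2-2}\min(B,q^{d/4})/(\log q)^{O(d)}\).
\end{corollary}

In particular, this covers OBDDs, SDDs and d-DNNFs for that Boolean function.

\subsection{Testing Each Feature Once}

The second test of a feature is responsible for essentially the entire saving.

\begin{proposition}\label{prop:once}
There are absolute constants \(c,q_0\) such that, for all \(d\ge2\) and \(q\ge q_0\), some two-class random forest is a \((d,q,4)\)-ensemble and has no test-once graph of size less than \(q^{d-1}/(\log q)^{cd}\).
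\end{proposition}

\section{Decision Graphs with More Classes}
\label{sec:multi}

Corollary~\ref{cor:formulas} has the exponent \(3d/4\) for any fixed number of classes, while Proposition~\ref{prop:upper}(a) has an exponent that grows with \(K\). This difference is unavoidable for graphs with threshold tests.

\begin{proposition}\label{prop:multi}
Fix \(d\ge2\) and \(K\ge2\). As \(q\to\infty\), there are \((d,q,4)\)-ensembles with \(K\) classes for which every interval graph has size at least \(q^{\gamma_Kd-o(1)}\).
\end{proposition}

The square root in \(\gamma_K\) has a simple source. Consider a node of the graph, for features with \(n\) states. Suppose \(a\) features remain to be tested and range over a box with \(V\) points, while the other \(b=d-a\) features will not be tested again. The tiles confine each of these \(b\) features to about \(n/V^{1/a}\) values. The \(\kappa\) boundaries between classes fix each offset to within about \(1/V\). So about \((n/V^{1/a})^bV^{-\kappa}\) partial instances can share the node. This number is at most one for all \(a\) and \(b\) when \(V=n^{\lambda^2d}\), because
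\begin{equation}\label{eq:cs}
(a+b)(b+\kappa a)\ \ge\ \bigl(\sqrt{ab}+\sqrt{\kappa ab}\bigr)^2=ab/\lambda^2
\end{equation}
by the Cauchy--Schwarz inequality. Hence, about \(n^d/V=n^{\gamma_Kd}\) edges are needed to bring the volume below \(V\).

\section{Conclusion}

We determined the worst-case size of decomposable compilations of two-class tree ensembles with numeric features, up to factors \((h\log q)^{O(d)}q^{O(1)}\). The exponent is \(d/2\) for random forests and \(3d/4\) for unrestricted scores, and the precision of the scores interpolates between them. Weak test-once graphs attain these exponents with two tests per feature. We also found the optimal exponent of interval graphs for every fixed number of classes and features, up to an additive \(1/2\). All bounds are worst-case, and they are informative when \(q\) is large compared with \(h\) and with a fixed power of \(\log q\). We do not know whether tests on arbitrary sets of states can improve on \(\gamma_K\) when \(K\ge3\).

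\appendix

\section{Proofs}

For a node \(v\) of a weak test-once graph, let \(A(v)\) be the set of features tested at or below \(v\). Take a path from the root to \(v\). For \(i\in A(v)\), let \(S_v(i)\) be the label of the last edge of this path that tests \(X_i\), or the set of all states if there is none. For an edge \(e\) leaving \(v\), let \(S_e(i)\) be the label of \(e\) if \(v\) tests \(X_i\), and \(S_v(i)\) otherwise.

\begin{lemma}\label{lem:box}
The set \(S_v(i)\) does not depend on the chosen path, and it is contained in every label for \(X_i\) on a path to \(v\). If \(e\) leads from \(v\) to \(v'\) and \(i\in A(v')\), then \(S_{v'}(i)=S_e(i)\).
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:box}]
Fix a path from \(v\) to a test of \(X_i\) that passes no earlier test of \(X_i\). By the weak test-once property, the labels at this test partition \(S_v(i)\), whichever path led to \(v\). The successive labels for a feature on a path are nested. The last claim follows from the definitions.
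\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:nnf}]
Fix a class \(k\). For a leaf \(v\), let \(\Phi_v\) be false if its class is \(k\) and true otherwise. For an internal node, let
\[
\Phi_v=\bigvee_{e=(v,v')}\Bigl(\Phi_{v'}\wedge\bigwedge_{i\in A(v)\setminus A(v')}(X_i\in S_e(i))\Bigr).
\]
Since \(\Phi_{v'}\) mentions only features in \(A(v')\), this NNF is \(\wedge\)-decomposable. By Lemma~\ref{lem:box} and induction, the models of \(\Phi_v\) over \(A(v)\) are the points of \(\prod_{i\in A(v)}S_v(i)\) that the graph at \(v\) assigns to a class other than \(k\). The negation of the formula at the root is the required class formula.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:upper}]
By Equation~\ref{eq:offset}, a key determines the class of every point in its cell. Merging nodes with equal keys is therefore correct. A key includes the cell, so all paths into a node agree on the blocks of the remaining features. The result is thus an interval graph with at most two tests of each feature on a path.

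Let \(m_i\) be the number of leaf sides on \(X_i\), so that \(\sum_i m_i\le hdq\). Feature \(X_i\) has at most \(1+m_i\le q(1+m_i/q)\) states and at most \(1+m_i/\rho\le(q/\rho)(1+m_i/q)\) blocks. A block has at most \(\lceil\rho\rceil\le2\rho\) states. By the inequality of arithmetic and geometric means, \(\prod_i(1+m_i/q)\le(1+h)^d\). The tree on Line~\ref{ln:tree} therefore has at most
\begin{equation}\label{eq:tree}
(1+h)^d\,q^b(q/\rho)^{d-b}
\end{equation}
leaves.

Now consider level \(j\), with \(a=d-j\ge1\) remaining features. There are at most \((1+h)^d(q/\rho)^a\) cells. A cell has at most \(d\rho\) live leaves. If these have \(c_i\) sides on \(X_i\), then \(\sum_ic_i\le hd\rho\). The set \(U\) is determined by the position of each of \(X_1,\ldots,X_j\) among the thresholds of these sides. So the number of sets \(U\) for a given cell is at most
\[
\prod_{i\le j}(1+c_i)\le\rho^j\prod_{i\le j}(1+c_i/\rho)\le(1+h)^d\rho^j .
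\]
Hence, the number of pairs \((C,U)\) at this level is at most
\begin{equation}\label{eq:pairs}
(1+h)^{2d}(q/\rho)^a\rho^{d-a}.
\end{equation}

For (a), fix \((C,U)\). The rest of the key is determined by the position of \((o_1-o_0,\ldots,o_\kappa-o_0)\) relative to \(M\le\binom K2(2\rho)^a\) hyperplanes in \(\mathbb R^\kappa\). An arrangement of \(M\) hyperplanes has at most \(\sum_{i\le\kappa}2^i\binom Mi\le(2M+1)^\kappa\) faces. Each node has at most \(2\rho\) edges, so the level has at most
\[
(2h)^{O(d)}\rho^{d+1}\bigl(q\rho^{\kappa-2}\bigr)^a
\]
outgoing edges. Take \(\rho=q^\lambda\) and \(d-b=\lfloor\lambda d\rfloor\). We have \(q\rho^{\kappa-2}\ge1\), \(a\le\lambda d\) and \(\lambda^2\kappa=(1-\lambda)^2\). The exponent of \(q\) is therefore at most
\[
\lambda+\lambda d+\lambda d\bigl(1+\lambda(\kappa-2)\bigr)=\lambda+(1-\lambda^2)d .
\]
The exponent in Equation~\ref{eq:tree} is \(d-\lambda\lfloor\lambda d\rfloor\), which has the same upper bound. Since \(\lambda\le1/2\), this proves (a).

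For (b), take \(\rho=\sqrt q\) and \(b=0\), and use \(C\), \(U\) and the differences \(o_k-o_0\) as the key. Each difference is an integer of absolute value at most \(dqB\). Equations~\ref{eq:tree} and~\ref{eq:pairs} are both at most \((1+h)^{2d}q^{d/2}\), and each node in the second pass has at most \(2\sqrt q\) edges. This proves (b).

For the running time, keep one representative partial instance at each node. Its triple \((C,U,o)\) can be computed in polynomial time. In case (a), we also sort \(\binom K2\) lists of length at most \((2\rho)^a\), once for each pair \((C,U)\). Since \(\kappa\ge1\), their total length is within the bound above.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:formulas}]
For each rival \(l\) of class \(k\), keep only the scores of \(k\) and \(l\). Apply Proposition~\ref{prop:upper} with two classes, and then Proposition~\ref{prop:nnf}. Conjoin the \(K-1\) formulas which say that \(k\) wins.
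\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:explain}]
Run the algorithm with \(b=0\) and \(\rho=\sqrt q\), using only \((C,U)\) as the key. By Equation~\ref{eq:pairs}, the graph has \((2h)^{O(d)}q^{(d+1)/2}\) edges. The initial offset depends only on the cell, and we charge it to the first pass.

When the next state is read, the new cell and the new set \(U'\subseteq U\) depend only on the old key and that state. The offset increases by the scores of the leaves in \(U\setminus U'\) that are reached, and this increase also depends only on the old key and the state. Label the edge with it. The labels on the path of an instance now sum to its total scores, and every path from the root to a leaf is followed by an instance.

To test whether a set of features is sufficient, delete the edges that disagree with the given instance on these features. For each rival class, compute the smallest margin of the given class along a remaining path, and apply the tie rule. Doing this for all \(2^d\) sets identifies all necessary and sufficient reasons.
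\end{proof}

In the remaining proofs, \(n=2^\ell\) with \(\ell\ge2\), and features take values in \([n]=\{0,\ldots,n-1\}\). A \emph{dyadic interval} of length \(w\), where \(w\) is a power of two, is a set \(\{jw,\ldots,(j+1)w-1\}\subseteq[n]\). Fix a power of two \(\sigma\le n\). A \emph{tile} of width \(w\le\sigma\) is the product of a dyadic interval of length \(w\) and one of length \(\sigma/w\). There are at most \(\ell+1\) widths. The \(n^2/\sigma\) tiles of one width partition \([n]^2\), and they are the leaves of a decision tree.

\begin{lemma}\label{lem:tiles}
Let \(0<\beta<1\) and \(t=\lceil12\ell^2/\beta\rceil\). One can declare some tiles \emph{forbidden}, covering at most a fraction \(\beta\) of \([n]^2\), so that the following holds. If \(P\times Q\) meets no forbidden tile, then for every width \(w\), either \(P\) meets fewer than \(t\) dyadic intervals of length \(w\), or \(Q\) meets fewer than \(t\) dyadic intervals of length \(\sigma/w\).
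\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tiles}]
Forbid each tile independently with probability \(\beta/(4\ell)\). The expected covered fraction is at most \(\beta/2\), so it exceeds \(\beta\) with probability at most \(1/2\). The second property fails only if there are a width and \(t\) intervals on each side such that none of the \(t^2\) resulting tiles is forbidden. The probability of this is at most
\[
(\ell+1)\,n^{2t}\exp\bigl(-\beta t^2/(4\ell)\bigr)\le(\ell+1)\bigl(4\exp(-3)\bigr)^{\ell t}<1/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:graph}
There is a graph \(G\) on the \(d\) features, with no isolated vertex and with maximum degree at most \(4\ell^2\), in which any two disjoint sets of more than \(d/\ell\) vertices each are joined by an edge.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:graph}]
Take a path through all vertices. Add the edges \(\{i,\pi(i)\}\), omitting loops, for \(2\ell^2-1\) independent random permutations \(\pi\). For fixed sets \(S,T\) as in the statement, a permutation maps no vertex of \(S\) into \(T\) with probability at most \((1-|T|/d)^{|S|}\le\exp(-d/\ell^2)\). There are at most \(3^d\) pairs of sets, and \(3^d\exp(-(2\ell^2-1)d/\ell^2)<1\).
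\end{proof}

\begin{lemma}\label{lem:weights}
Let \(p\) be a prime with \(10^d\sigma^{d/4}<p\le2\cdot10^d\sigma^{d/4}\). There are functions \(u_i:[n]\to\{0,\ldots,p-1\}\) with the following property. For every set \(I\) of \(a\ge1\) features, the sum \(\sum_{i\in I}u_i(x_i)\) is injective on every product of intervals of length at most \(2\sigma^{(d-a)/d}\).
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:weights}]
Let \(u_i(x)=c_ix\bmod p\), with independent uniform \(c_i\in\mathbb Z_p\). A collision gives a nonzero vector \(z\in\mathbb Z^I\) with \(|z_i|<2\sigma^{(d-a)/d}\) and \(\sum_ic_iz_i\equiv0\pmod p\). Since \(a(d-a)/d\le d/4\), we have \(|z_i|<p\). So \(z\) is nonzero modulo \(p\), and the congruence has probability \(1/p\). For each \(I\) there are at most \((5\sigma^{(d-a)/d})^a\le5^d\sigma^{d/4}\) such vectors. There are thus fewer than \(p\) pairs \((I,z)\), and a union bound finishes the proof.
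\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
We construct an ensemble from \(n\) and \(\sigma\), bound the size of its NNFs, and then choose the parameters. Let \(m=n^2/\sigma\).

\emph{The ensemble.} Take \(G\) from Lemma~\ref{lem:graph}; it has at most \(2\ell^2d\) edges. Apply Lemma~\ref{lem:tiles} with \(\beta=1/\ell^2\), so \(t=12\ell^4\). For each edge \(\{i,j\}\) of \(G\), translate the forbidden tiles by taking the bitwise exclusive-or with an independent uniform point of \([n]^2\). Such a translation maps dyadic intervals to dyadic intervals, so it preserves the conclusions of the lemma. Call \(x\in[n]^d\) \emph{allowed} if, for every edge \(\{i,j\}\), the pair \((x_i,x_j)\) avoids the translated tiles of that edge. A fixed \(x\) is allowed with probability at least \((1-1/\ell^2)^{2\ell^2d}\ge16^{-d}\). Fix translations for which at least \((n/16)^d\) instances are allowed.

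Take \(p\) and \(u_i\) from Lemma~\ref{lem:weights}, and write \(u(x)=\sum_iu_i(x_i)\). We use the same notation for partial instances. Let \(\theta\) be a most frequent value of \(u\) on allowed instances, and let \(Z\) be the set of allowed instances with \(u(x)=\theta\). Then
\begin{equation}\label{eq:tight}
|Z|\ge\frac{(n/16)^d}{dp}.
\end{equation}
Class \(1\) will consist of the allowed instances with \(u(x)\ge\theta\). For each edge and width, use a tree whose leaves are the tiles, and let forbidden leaves give \(dp\) to class \(0\). For each feature, use a tree that gives \(u_i(x_i)\) to class \(1\). Add a one-leaf tree that gives \(\theta\) to class \(0\) and \(1\) to class \(1\). All other scores are zero. Since \(1+u(x)\le dp\), this ensemble defines the intended classes. It has weight \(dp\).

When \(\sigma=1\), we also have a forest variant. Set all \(u_i\) and \(\theta\) to zero. The conclusion of Lemma~\ref{lem:weights} is needed below only for single points in this case, and Equation~\ref{eq:tight} still holds. Let the \(r\) tile trees vote for class \(0\) on forbidden leaves and for class \(1\) elsewhere, and add \(r-1\) one-leaf trees that vote for class \(0\).

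Both variants have \(O(\ell^3d)\) trees with at most two features each, and at most \(10\ell^3md\) leaves.

\emph{Products.} Let \(\Lambda=(2t)^d\). We claim that if the features are partitioned into \(I\) and \(J\), and \(P\times Q\subseteq[n]^I\times[n]^J\) consists of allowed instances, then
\begin{equation}\label{eq:product}
\text{on \(P\) or on \(Q\), no value of \(u\) is taken more than \(\Lambda\) times.}
\end{equation}
We may assume that \(P,Q,I,J\) are nonempty. Let \(a=|I|\), and let \(w\) be the largest power of two with \(w\le\sigma^{(d-a)/d}\). Then \(\sigma/w\le2\sigma^{a/d}\). Call \(i\in I\) \emph{wide} if the projection of \(P\) on \(X_i\) meets at least \(t\) dyadic intervals of length \(w\). Define wide features in \(J\) in the same way, using \(Q\) and length \(\sigma/w\).

By Lemma~\ref{lem:tiles}, no edge joins a wide feature of \(I\) to a wide feature of \(J\). By Lemma~\ref{lem:graph}, one of the two sides has at most \(d/\ell\) wide features. The factor on that side is covered by at most \(n^{d/\ell}t^d=\Lambda\) products of dyadic intervals of the corresponding length. By Lemma~\ref{lem:weights}, \(u\) is injective on each of them. This proves the claim.

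\emph{The NNF.} Negate a \(\vee\)-decomposable formula of size \(E\) for class \(0\). This gives a \(\wedge\)-decomposable NNF for class \(1\). Eliminate constants and make conjunctions binary. Add literals \(X_i\in[n]\) so that the disjuncts of each disjunction mention the same features and the root mentions all features. The size is now \(O(dE)\). For each \(x\in Z\), fix a \emph{certificate}: start at the root, and take both children of a conjunction and one satisfied child of a disjunction.

For a node \(g\) in some certificate, let \(P_g\) be its set of models over the features it mentions. Let \(Q_g\) be the set of assignments \(y\) to the other features such that \(P_g\times\{y\}\) lies in class \(1\). Let \(P_g^*\) and \(Q_g^*\) be the elements of these sets that minimize \(u\).

Suppose the certificate of \(x\in Z\) contains \(g\). By decomposability, the part of the certificate below \(g\) can be replaced by a certificate for any model of \(g\). Hence \(x\in P_g\times Q_g\). Every point of this product has \(u\ge\theta\), while \(u(x)=\theta\), so \(x\in P_g^*\times Q_g^*\). By~\eqref{eq:product}, either \(|P_g^*|\le\Lambda\) or \(|Q_g^*|\le\Lambda\).

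At the root, \(|Q_g^*|=1\). Descend in the certificate of \(x\) for as long as there is a child \(g'\) with \(|Q_{g'}^*|\le\Lambda\). We stop at a node \(g\) with \(|Q_g^*|\le\Lambda\), and each child \(g'\) of \(g\) in the certificate has \(|P_{g'}^*|\le\Lambda\). There are three cases.
\begin{itemize}
\item If \(g\) is a literal, charge \(x\) to \(g\). At most \(n\Lambda\) instances are charged to it.
\item If \(g\) is a conjunction of \(g'\) and \(g''\), charge \(x\) to \(g\). Then \(x\in P_{g'}^*\times P_{g''}^*\times Q_g^*\), so at most \(\Lambda^3\) instances are charged to it.
\item If \(g\) is a disjunction with chosen child \(g'\), charge \(x\) to the edge \((g,g')\). Then \(x\in P_{g'}^*\times Q_g^*\), so at most \(\Lambda^2\) instances are charged to it.
\end{itemize}
Thus \(|Z|\le O(dE)\,n\Lambda^3\). Using Equation~\ref{eq:tight} and \(n^2=m\sigma\), we get
\begin{equation}\label{eq:final}
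E\ \ge\ \frac{m^{d/2}\sigma^{d/4}}{n\,\ell^{O(d)}} .
\end{equation}

\emph{The parameters.} Let \(m\) be the largest power of four with \(10m\log^3q\le q\). Let \(\sigma\le m\) be the largest power of four with \(2d\,10^d\sigma^{d/4}\le B\). If there is none, take \(\sigma=1\) and use the forest variant. In both cases,
\[
\sigma^{d/4}\ge2^{-O(d)}\min(B,m^{d/4}).
\]
Let \(n=\sqrt{m\sigma}\). Then \(\sigma\le n\le m\) and \(\ell\le\log q\), so the ensemble has at most \(dq\) leaves and has weight \(B\). Equation~\ref{eq:final} gives the stated bound for NNFs. Proposition~\ref{prop:nnf} gives it for graphs, after increasing \(c\).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:boolean}]
Repeat the argument with Boolean variables in place of features. Making disjuncts mention the same variables now costs a factor \(O(dn)\). The function \(u\) is affine in the variables of either encoding, so \(P_g^*\) and \(Q_g^*\) are defined as before. It remains to justify~\eqref{eq:product} when a node splits the variables of a feature.

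Suppose both \(P_g\) and \(Q_g\) vary on the variables of one feature. Then there are \(y\ne y'\) and \(z\ne z'\) such that all four combinations encode states. Under the indicator encoding, each combination has exactly one true variable. So either \(y,y'\) are both all-false or \(z,z'\) are, a contradiction. Under the threshold encoding, the valid codes form a chain. We may then assume \(y<y'\) and \(z<z'\), but \((y,z')\) and \((y',z)\) are incomparable, a contradiction.

Each feature therefore varies on at most one side. So \(P_g\times Q_g\) corresponds to a product over a partition of the features, and the values of \(u\) on each factor change only by a constant. Hence~\eqref{eq:product} applies.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:once}]
Let \(n=2^\ell\) be the largest power of two with \(8\ell^2n\le q\), and let \(D=4\ell^2\). For large \(q\), we have \(n\ge2D\). Take \(G\) from Lemma~\ref{lem:graph}, and let class \(1\) consist of its proper colorings by \([n]\). One tree with at most \(3n\) leaves checks each edge, and one-leaf trees turn majority into conjunction as above. This forest has at most \(dq\) leaves. There are at least \((n-D)^d\ge(n/2)^d\) proper colorings.

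In a test-once graph, the path of a proper coloring tests every feature. Otherwise, an untested feature could be given the value of a neighbor without changing the path. Let \(f=\lfloor d/\ell\rfloor\), and charge each proper coloring to the node on its path at which \(f+1\) tests remain.

Fix \(x\) charged to \(v\). Let \(A\) be the last \(f+1\) features on its path and \(J\) the other features. Let \(x'\) also be charged to \(v\). Its path to \(v\) tests no feature of \(A\), since it can be continued along the path of \(x\). So it tests exactly \(J\). It follows that \(x_J\) and \(x'_J\) have the same proper extensions to \(A\).

Suppose \(j\in J\) is adjacent to \(i\in A\). Then \(x'_j\) is the color under \(x\) of a neighbor of \(i\) in \(J\). Otherwise, we could give \(i\) the color \(x'_j\) and continue greedily, obtaining a proper extension of \(x_J\) that is improper for \(x'_J\). So \(x'_j\) has at most \(D\) possible values. By Lemma~\ref{lem:graph}, at most \(f\) features of \(J\) have no neighbor in \(A\). At most \(D^dn^{2f+1}\le(4D)^dn\) colorings are thus charged to \(v\). The graph has at least \(n^{d-1}/(8D)^d\) internal nodes.
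\end{proof}

We now prepare the proof of Proposition~\ref{prop:multi}. Here \(d\) and \(K\) are fixed and \(n\to\infty\). Let
\[
c=3\kappa+2,\qquad 0<\varepsilon<\frac{\lambda^2}{c+3},\qquad \tau=n^\varepsilon,\qquad V=n^{\lambda^2d},\qquad \eta=\frac{\tau^c}{V},
\]
where \(\varepsilon\) is fixed. For \(1\le a\le d\), let \(L_a=n\tau^{c+3}/V^{1/a}\).

Apply Lemma~\ref{lem:tiles} with \(\sigma=n\) and \(\beta=1/\tau\), so \(t\le\tau^2\) for large \(n\). Call an instance \emph{allowed} if every pair \((x_i,x_j)\) with \(i<j\) avoids the forbidden tiles. For real numbers \(u_{ik}(\xi)\), give class \(k\ge1\) the score
\[
g_k(x)=\sum_iu_{ik}(x_i).
\]
We also write \(g_k\) for the corresponding sums on partial instances. Class \(0\) has score zero on allowed instances, and each forbidden tile gives it enough score to win. This is an ensemble with \(O(n\log n)\) leaves and at most two features per tree. An instance of class \(k\ge1\) is allowed and has \(g_k>0\).

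A \emph{corner box} of \(x\) is a product of \(d\) intervals in \([n]\), where the \(i\)-th interval has \(x_i\) as an endpoint and its length is a power of two. A \emph{corner segment} is a corner box with at most one interval of length greater than one. An instance has at most \((2\ell+2)^d=\tau^{o(1)}\) corner boxes. Every interval \(S\) containing \(x_i\) contains such an interval of length at least \(|S|/4\).

\begin{lemma}\label{lem:good}
For large \(n\), the numbers \(u_{ik}(\xi)\) can be chosen so that no two classes tie on an allowed instance and at least \(n^d/2\) instances \(x\) are \emph{good}, meaning:
\begin{enumerate}
\item[(i)] Every corner segment of \(x\) with \(r\ge\tau^c\) points has at least \(r/\tau^c\) points in class \(0\) and at least \(r/\tau^c\) points in class \(1\).
\item[(ii)] For every \(k\ge1\), every corner box of \(x\) with at least \(V/4^d\) points contains a point \(z\) of class \(k\) with \(g_k(z)\le\eta\).
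\item[(iii)] Let \(J\) be a nonempty proper set of features, and let \(a=d-|J|\) satisfy \(V^{1/a}\le n\). At most \(\tau^{(c+4)d+c\kappa+1}\) vectors \(y\in[n]^J\) satisfy both \(\|y-x_J\|_\infty\le L_a\) and \(|g_k(y)-g_k(x_J)|\le\eta\) for all \(k\ge1\).
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:good}]
Choose the \(u_{ik}(\xi)\) independently from the standard Cauchy distribution, with density \(1/(\pi(1+y^2))\). Ties have probability zero. We use the following properties for large \(\tau\). The density is at most \(1/\pi\) everywhere and at least \(\tau^{-3}\) on \([-2\tau,2\tau]\). Each of the events \(u>\tau\) and \(u<-\tau\) has probability at least \(\tau^{-3}\). A sum of at most \(d\) such variables exceeds \(\tau\) in absolute value with probability \(O(1/\tau)\).

At most a fraction \(d^2/\tau\) of all instances are not allowed. Fix the directions and lengths of a corner box, and choose \(x\) uniformly. The expected fraction of points in this box that are not allowed is at most \(d^2/\tau\), where we count zero if the box does not fit in the grid. By Markov's inequality and a union bound, all but an \(o(1)\) fraction of instances have the property that at least \(7/8\) of each corner box is allowed. Fix such an \(x\). It suffices to show that \(x\) is good with probability \(1-o(1)\), uniformly in \(x\). For this, we show that each requirement fails with probability \(O(1/\tau)\) for each box or set \(J\).

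\emph{Property (i).} Let the segment vary in feature \(i\), and expose the numbers of all other features. With probability \(1-O(1/\tau)\), their \(\kappa\) sums at \(x\) lie in \([-\tau,\tau]\). Each allowed point of the segment then has class \(0\) with probability at least \(\tau^{-3\kappa}\), and class \(1\) with at least the same probability. Different points are independent. Both expected counts are at least \((r/2)\tau^{-3\kappa}=(r/\tau^c)\tau^2/2\), and Chebyshev's inequality applies.

\emph{Property (ii).} Write the box as \(S\times R\), where \(S\) is a longest interval and belongs to feature \(i\). Then \(r=|S|\ge n^{\lambda^2}/4\ge\tau^c\). For at least half of the values \(\xi\in S\), at least \(3/4\) of the slice \(\{\xi\}\times R\) is allowed.

Expose the numbers of all features other than \(i\), and let \(\zeta=1/(\tau|R|)\). Call \(z\in R\) \emph{regular} if, for every \(l\ge1\), we have \(|g_l(z)|\le\tau\) and \(|g_l(z)-g_l(z')|>\zeta\) for all other \(z'\in R\). Each difference has density at most \(1/\pi\), so a given \(z\) is irregular with probability \(O(1/\tau)\). With probability \(1-O(1/\tau)\), at least \(3/4\) of \(R\) is regular. In that case, at least \(r/2\) values \(\xi\) each have at least \(|R|/2\) regular points \(z\) with \((\xi,z)\) allowed.

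Let \(\omega=\tau^{c-1}/(r|R|)\). Then \(\omega\le\zeta\), and \(\omega\le\eta\) for large \(n\). For such \(\xi\) and \(z\), consider the event that
\[
0<g_k(z)+u_{ik}(\xi)\le\omega\qquad\text{and}\qquad u_{il}(\xi)<-\tau\ \text{ for all } l\ne k,\ l\ge1 .
\]
It makes \((\xi,z)\) a point of the required kind, and it has probability at least \(\omega\tau^{-3\kappa}\). For fixed \(\xi\), these events are disjoint by regularity. So each of the \(r/2\) values succeeds with probability at least \(|R|\omega\tau^{-3\kappa}/2=\tau/(2r)\), independently of the others. All of them fail with probability at most \(\exp(-\tau/4)\).

\emph{Property (iii).} Let \(b=|J|\). Since \(L_a\ge1\), at most \((3L_a)^b\) vectors meet the distance condition. Each one other than \(x_J\) meets the score conditions with probability at most \(\eta^\kappa\). Their expected number is at most
\[
(3\tau^{c+3})^d\,\tau^{c\kappa}\,n^bV^{-b/a-\kappa}.
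\]
By Equation~\ref{eq:cs}, \(\lambda^2d(b/a+\kappa)\ge b\), so \(n^bV^{-b/a-\kappa}\le1\). Markov's inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:multi}]
Take the ensemble of Lemma~\ref{lem:good}. A small perturbation makes its scores rational without changing any class, so we may analyze the classifier using the original scores. Consider an interval graph for it. For a node \(v\), let \(Q_v=\prod_{i\in A(v)}S_v(i)\), with \(|Q_v|=1\) at a leaf. By (i), the classifier depends on every feature, so \(|Q_v|=n^d\) at the root. Charge each good instance to the first edge \(e=(v,v')\) on its path with \(|Q_{v'}|<V\).

Fix an edge that is charged. Let \(A=A(v)\) and \(a=|A|\), and let \(J\) be the set of the other features. Since \(|Q_v|\ge V\), we have \(V^{1/a}\le n\). We bound the possibilities for \(x_A\) and for \(x_J\) among the instances \(x\) charged to \(e\).

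\emph{The features in \(A\).} We have \(x_i\in S_e(i)\) for \(i\in A\). If \(i\in A\setminus A(v')\), then changing \(x_i\) within \(S_e(i)\) does not change the path, by Lemma~\ref{lem:box}. The class is thus constant along this interval, and (i) gives \(|S_e(i)|<4\tau^c\). The product of the other intervals is \(Q_{v'}\). So there are at most \(V(4\tau^c)^d\) possibilities for \(x_A\).

\emph{The features in \(J\).} Assume \(J\) is nonempty, and let \(Y\) be the set of vectors \(x_J\) for instances charged to \(e\). By Lemma~\ref{lem:box}, every point of \(Q_v\times Y\) reaches \(v\). Its class therefore depends only on its part in \(Q_v\). Let \(P\) be the set of points of \(Q_v\) whose class is not \(0\). Then every point of \(P\times Y\) is allowed.

Let \(i\) be a feature with a longest interval in \(Q_v\). A charged instance \(x\) has a corner segment in direction \(i\) with \(r\ge V^{1/a}/4\) points, lying in \(Q_v\times\{x_J\}\). Here \(r\ge n^{\lambda^2}/4\ge t\tau^c\). By (i), the projection of \(P\) on \(X_i\) has at least \(r/\tau^c\) points. Let \(w\) be the largest power of two with \(w\le r/(t\tau^c)\). This projection meets at least \(t\) dyadic intervals of length \(w\). By Lemma~\ref{lem:tiles}, the projection of \(Y\) on each feature of \(J\) meets fewer than \(t\) dyadic intervals of length
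\[
n/w\le8n\tau^{c+2}/V^{1/a}\le L_a .
\]
Hence, \(Y\) is covered by at most \(t^d\) cubes of side at most \(L_a\).

Now take \(y,y'\in Y\) and \(k\ge1\). The set \(Q_v\times\{y\}\) contains a corner box, with at least \(V/4^d\) points, of a good instance. By (ii), some \((z,y)\) with \(z\in Q_v\) has class \(k\) and satisfies \(g_k(z)+g_k(y)\le\eta\). The point \((z,y')\) has the same class, so \(g_k(z)+g_k(y')>0\). Thus \(g_k(y)-g_k(y')<\eta\). Exchanging \(y\) and \(y'\) gives \(|g_k(y)-g_k(y')|\le\eta\). In each cube that meets \(Y\), apply (iii) to a good instance whose part \(x_J\) lies in that cube. We obtain
\[
|Y|\le t^d\,\tau^{(c+4)d+c\kappa+1}.
\]

Each edge is therefore charged at most \(Vn^{O(\varepsilon)}\) times, where the constant depends only on \(d\) and \(K\). There are at least \(n^d/2\) good instances, so the graph has at least \(n^{\gamma_Kd-O(\varepsilon)}\) edges. The ensemble has \(O(n\log n)\) leaves, so for a given \(q\) we can take \(n=q^{1-o(1)}\). Since \(\varepsilon\) can be arbitrarily small, the proposition follows.
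\end{proof}

\end{document}
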